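# Joint Assortment and Pricing on a Shared Price Grid: Tight Discretization Errors and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer methods for assortment and price optimization under the mixed-logit model confine each price to $K+1$ breakpoints. The known guarantee for this step is $O(1/K)$, with an instance-dependent constant. We determine the worst-case revenue loss up to absolute constants. The answer depends on $K$, on the largest price sensitivity $\eta$, and on the largest ratio $\rho$ between two sensitivities of one customer segment. If each segment has a single sensitivity, the loss is $\Theta(\min\{K^{-1/2},\eta^{3/2}/K^2\})$, and downward-closed price constraints add $\Theta(1/K)$. For any fixed $\rho>1$, however close to one, the loss is $\Theta(1/\log K)$ for all $K\le\eta$. Without a bound on $\eta$, accuracy $\varepsilon$ then requires $\exp(\Theta(1/\varepsilon))$ breakpoints, even if the common list of prices is chosen after seeing the instance. For $\rho=1$ we also find the tight dependence on the numbers of products and segments.

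**Notation:** Vectors are in boldface, $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $\psi(u)=e^u-1-u$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is called fixed.

## 1 Introduction

We consider the sum-of-ratios program

$$
\max_{(\mathbf y,\mathbf x)\in\mathcal Z}\ f(\mathbf y,\mathbf x)=\sum_{t\in[T]}w_tR_t(\mathbf y,\mathbf x),\qquad
R_t=\frac{\sum_{i\in[m]}y_ix_ie^{\kappa_{ti}-\eta_{ti}x_i}}{1+\sum_{i\in[m]}y_ie^{\kappa_{ti}-\eta_{ti}x_i}}. \tag{AP}
$$

Here $\mathbf y\in\{0,1\}^m$ is the assortment, $\mathbf x\in[0,1]^m$ holds the prices, and the segment weights $w_t\ge0$ sum to one. Let $\Gamma_K$ be the drop in optimal value when prices must lie in $\{0,1/K,\dots,1\}$.

Pham, Duong, Mai, Ta and Hà (2022) solve (AP) by encoding this grid with $mK$ binary variables shared by all ratios. In their experiments, $K=25$ serves across instance sizes. We ask whether some $K$ works for all sizes, and what it must depend on.

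**Piecewise linear approximation.** Pham et al. bound $\Gamma_K$ by $O(1/K)$. Their constant involves sums of Lipschitz constants over the products and the ranges of the denominators, so it grows with $m$ and can be exponential in the utilities. Shao, Mai and Cheng (2025) give a similar bound for one ratio. *These analyses approximate the objective everywhere and do not use the optimality of the point being rounded.*

**Pricing under mixed logit.** Van de Geer and den Boer (2022) and Pham and Mai (2026) give approximation schemes for a fixed number of segments with segment-independent sensitivities. Zhu, He and Tawarmalani (2026) allow general $\eta_{ti}$, optimize over a finite grid, and propose refining it to handle continuous prices. *We know of no tight bound on how fine that grid must be.*

**Price discretization.** For quasilinear buyers, a lemma attributed to Nisan discounts expensive items more heavily before rounding, so that mesh $\varepsilon^2$ costs $O(\varepsilon)$ (Chawla, Hartline and Kleinberg, 2007; Cai and Daskalakis, 2011). Related arguments appear in Hartline and Koltun (2005) and Madarász and Prat (2017). We borrow this idea, and our $O(K^{-1/2})$ bound for $\rho=1$ is essentially that lemma. Losses from finite price lists in other models are studied by Bergemann et al. (2015), Manchiraju, Dawande and Janakiraman (2022), and Jin and Li (2026). *Nisan's lemma neither exploits logit smoothness nor covers a buyer whose sensitivity varies across products.*

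**Our contributions.**

(i) **A tight law for the discretization error.** Theorems 1 and 2 determine the worst case of $\Gamma_K$, uniformly in $(K,\eta,\rho)$. Table 1 lists the main cases.

(ii) **A structural property of optimal prices.** At a global optimum, the price paid within a price-sensitive segment is concentrated on average (Proposition 2). This gives $\eta^{3/2}$ where a plain curvature bound gives $\eta^2$.

(iii) **Few products or segments.** For $\rho=1$, Theorem 3 gives the tight dependence on $m$ and $T$.

| | $K\le\eta$ | $K\ge\eta$, no price constraints | $K\ge\eta$, downward-closed constraints |
|---|---|---|---|
| $\rho=1$ | $K^{-1/2}$ | $\eta^{3/2}/K^2$ | $\eta^{3/2}/K^2+1/K$ |
| fixed $\rho>1$ | $1/\log K$ | $\eta^2/(K^2\log\eta)$ | $\eta/(K\log\eta)$ |
| unrestricted $\rho$ | $1$ | $\eta^2/K^2$ | $\eta/K$ |

*Table 1: Order of the worst-case loss over all $m$, $T$ and intercepts.*

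**Paper Outline.** Section 2 develops the rounding method, and Section 3 states the main theorems. Section 4 gives applications, Section 5 constructs the worst-case instances, and Section 6 concludes. Proofs are in Appendix A.

## 2 Solution Method: Tiered Discounts and Rounding

Throughout, $K\ge2$ is an integer, $\eta\ge2$ and $\rho\ge1$.

**Assumption 1.** For all $t,i,j$, we have $0<\eta_{ti}\le\eta$ and $\eta_{ti}\le\rho\,\eta_{tj}$.

**Assumption 2.** The set $\mathcal Z$ is nonempty and compact. If $(\mathbf y,\mathbf x)\in\mathcal Z$ and $\mathbf 0\le\mathbf x'\le\mathbf x$, then $(\mathbf y,\mathbf x')\in\mathcal Z$.

All instances below satisfy both assumptions. The second is the downward-closure condition of Pham et al., and it covers their cardinality and budget constraints. We call an instance *uncoupled* if $\mathcal Z=\mathcal Y\times[0,1]^m$ for some family $\mathcal Y$ of assortments. We allow $\kappa_{ti}=-\infty$. This changes no worst-case value, since very negative intercepts approximate $f$ uniformly.

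Index the no-purchase option by $0$, with price and discount zero. At a given solution, let $q_{ti}$ be the choice probabilities of segment $t$ and $X_t$ the random price it pays, so that $R_t=\mathbb EX_t$. Put

$$
\eta_t=\max_i\eta_{ti},\qquad M_t=\mathbb E(X_t-R_t)_+=\mathbb E(R_t-X_t)_+ .
$$

Differentiation gives

$$
\partial R_t/\partial x_i=q_{ti}\bigl(1-\eta_{ti}(x_i-R_t)\bigr). \tag{1}
$$

### 2.1 Tiered Discounts

Rounding can divert customers from an expensive product to a cheap one. To prevent this, we split $[0,1]$ into $\ell$ tiers and discount higher tiers more. The tier of option $i$ is $\tau_i=\min\{\lfloor\ell x_i\rfloor,\ell-1\}$.

**Lemma 1.** *Fix a segment $t$, a number $\sigma\ge0$ and discounts $\mathbf d\in[0,1/\ell]^m$. Suppose $\eta_{ti}d_i\ge\eta_{tj}d_j+\sigma$ whenever $\tau_i>\tau_j$, including $j=0$. Then*

$$
R_t(\mathbf y,\mathbf x-\mathbf d)\ \ge\ R_t(\mathbf y,\mathbf x)+(1-e^{-\sigma})\Bigl(M_t-\frac1\ell\Bigr)-\frac2\ell .
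$$

For $b\ge1$, let $\lambda(\rho,b)$ be the unique solution $\lambda\ge1$ of

$$
\lambda^2\rho^{\lambda-1}=b .
$$

Thus $\lambda(1,b)=\sqrt b$. For fixed $\rho>1$ and $b\ge2$ it is $\Theta(\log b)$, and for $\rho\ge b$ it lies in $[1,2]$.

The *schedule with parameter $b$* uses $\ell=\lfloor\lambda(\rho,b)\rfloor$ tiers and the discounts $D_0=0$, $D_{k+1}=\rho(D_k+1/b)$. For $k\le\ell-1$,

$$
D_k+\frac1b=\frac{1+\rho+\dots+\rho^k}{b}\le\frac1\ell\le\frac2{\lambda(\rho,b)}. \tag{2}
$$

Prices outside tier $0$ are at least $1/\ell$, so the discounted prices are nonnegative.

### 2.2 Rounding to a Coarse Grid

**Proposition 1.** *Let $(\mathbf y,\mathbf x)\in\mathcal Z$. Use the schedule with parameter $K$, and set $\hat x_i=\lfloor K(x_i-D_{\tau_i})\rfloor/K$. Then $(\mathbf y,\hat{\mathbf x})\in\mathcal Z$, and each $R_t$ falls by at most $4/\lambda(\rho,K)$.*

### 2.3 Price Dispersion at an Optimum

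The same discounts also test optimality. If customers within segments pay very different prices, Lemma 1 produces a profitable deviation.

**Proposition 2.** *Every global optimum of (AP) satisfies $\sum_tw_t\eta_tM_t\le12\,\eta/\lambda(\rho,\eta)$.*

## 3 Performance Guarantees

On a fine grid we simply round down. The second-order cost of doing so is controlled by $M_t$.

**Lemma 2.** *If $\eta_t\le K$ and $\mathbf d\in[0,1/K]^m$, then*

$$
R_t(\mathbf y,\mathbf x-\mathbf d)\ \ge\ R_t(\mathbf y,\mathbf x)-\nabla_{\mathbf x}R_t\cdot\mathbf d-\frac{2\eta_t^2M_t+2\eta_t}{K^2}.
$$

Write $\beta=\min\{\eta,K\}$ and $\lambda=\lambda(\rho,\beta)$, and define

$$
\mathcal E_1=\frac1K+\Bigl(1-\frac1\rho\Bigr)\frac{\beta}{\lambda K},\qquad
\mathcal E_2=\frac{\beta^2}{\lambda K^2}.
$$

**Theorem 1.** *Every instance has $\Gamma_K\le12\,\mathcal E_1+26\,\mathcal E_2$. Every uncoupled instance has $\Gamma_K\le26\,\mathcal E_2$.*

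Neither bound involves $m$, $T$ or the intercepts, and both have the right order.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $K,\eta,\rho$.*

*(i) In some uncoupled instance, every solution with at most $K+1$ distinct prices is at least $c\,\mathcal E_2$ below the optimum.*

*(ii) Some instance with linear constraints has $\Gamma_K\ge c(\mathcal E_1+\mathcal E_2)$.*

By part (i), no placement of common breakpoints improves the worst-case order of the uniform grid on uncoupled instances. The instance in (i) has $\Theta(K)$ products and segments. For $\rho=1$ we can also say what happens with fewer.

**Theorem 3.** *Let $\rho=1$. Over uncoupled instances with at most $m$ products and $T$ segments,*

$$
\sup\Gamma_K=\Theta\Bigl(\min\{m,T,\sqrt\beta\}\,\frac{\beta}{K^2}\Bigr).
$$

*Over all instances of that size, the order is this quantity plus $1/K$.*

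## 4 Applications

### 4.1 Joint Facility Location and Cost Optimization

In the maximum capture problem of Pham et al., a segment's captured share is a logistic function of the logarithm of its total attraction. Let costs lie in $[0,1]$, with sensitivities at most $\eta$. Rounding down reduces that logarithm by at most $\eta/K$, and so loses at most $\eta/(4K)$.

One facility with attraction $e^{\eta x}$, competitor attraction $1$ and budget $1/(2K)$ loses $\Omega(\beta/K)$. The worst case is therefore $\Theta(\beta/K)$ for every $\rho$. The dependence on $\rho$ in Table 1 is particular to pricing.

### 4.2 Joint Assortment and Price Optimization

The convex model of Pham et al. evaluates the ratios at grid points and underestimates each transformed numerator by at most a tolerance $\epsilon$. Denominators are at least one. Hence the grid point encoded by its optimal binary variables is within $\Gamma_K+\epsilon$ of the optimum of (AP).

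For $\rho=1$, the number of breakpoints needed to guarantee $\Gamma_K\le\varepsilon$ on all uncoupled instances is

$$
\Theta\bigl(\min\{\varepsilon^{-2},\ \eta^{3/4}\varepsilon^{-1/2}\}\bigr),
$$

and price constraints add $\Theta(1/\varepsilon)$. For fixed $\rho>1$ and unbounded $\eta$, it is $\exp(\Theta(1/\varepsilon))$.

The exponential growth requires an interaction between segment and product. Suppose $\eta_{ti}=\alpha_t\gamma_i$ with $\gamma_i\in[1/\rho,1]$ and $K\ge\rho$. Take $\ell=\lfloor\sqrt{K/\rho}\rfloor$, discount product $i$ by $\tau_i/(K\gamma_i)$, and round down. The total discounts satisfy $\gamma_id_i\in[\tau_i/K,(\tau_i+1)/K)$ and $d_i\le1/\ell$. Lemma 1 then gives $\Gamma_K\le4\sqrt{\rho/K}$.

## 5 Worst-Case Instances

Our instances have $2N$ price levels, and every segment may substitute to any lower level. Keeping segments at their own levels takes discounts that grow with the level. In the upper half they must grow geometrically, which caps the discounts affordable in the lower half. Many lower segments are then left undecided, and rounding is costly for them.

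Put $\Lambda=\exp(4\cdot10^5)$ and let $\eta_0$ be a sufficiently large absolute constant. In this section, assume $\eta_0\le\eta\le K$ and $\rho\le\sqrt\eta$. Set

$$
N=\min\Bigl\{\lceil256\Lambda\lambda\rceil,\ \Bigl\lfloor\sqrt{\eta/(10^5\rho)}\Bigr\rfloor\Bigr\},\qquad g=\frac1{6N}.
$$

Whichever term attains the minimum,

$$
256\Lambda\le N=O(\lambda),\qquad 10^5\rho N^2\le\eta\le4\cdot10^5N^2\rho^{N/2},\qquad \eta g\ge\sqrt\eta. \tag{3}
$$

Level $k\in[2N]$ has $r_k$ products $(k,j)$, with nominal values $p_{kj}\in[2kg,(2k+1)g]$, and a parameter $\rho_k\in[1,\rho]$. *Lower* levels $k\le N$ have a common size $r_k=r$. *Upper* levels $k>N$ have $r_k=1$ and $\rho_k=\rho$. Each product has its own segment, of weight $1/(2Nr_k)$. Define

$$
z_{kj}=\eta(p_{kj}-x_{kj}),\qquad a_{kj}=y_{kj}e^{z_{kj}},\qquad b_{kj}=y_{kj}\exp\Bigl(8k+\frac{z_{kj}-8k}{\rho_k}\Bigr).
$$

Product $(k,j)$ has attraction $b_{kj}$ for its own segment, $a_{kj}/r_k$ for all segments of higher levels, and zero otherwise. All sensitivities lie in $[\eta/\rho,\eta]$. Let

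$$
W_k=1+\sum_{s\le k}\sum_j\frac{a_{sj}}{r_s},\qquad P_k=\frac1{W_k}\sum_{s\le k}\sum_j\frac{a_{sj}x_{sj}}{r_s}.
$$

Segment $(k,j)$ then yields the revenue

$$
R_{kj}=q_{kj}x_{kj}+(1-q_{kj})P_{k-1},\qquad q_{kj}=\frac{b_{kj}}{b_{kj}+W_{k-1}}.
$$

The *reference solution* offers every product with $z_{kj}=8k$. Call a product *loyal* if $b_{kj}>W_{k-1}$ and $z_{kj}<\eta g/3$. Call a lower product *active* if it is loyal and $a_{kj}\le\Lambda W_{k-1}$.

**Lemma 3.** *At any solution, $z_{kj}<\eta g/3$ implies $x_{kj}-P_{k-1}\ge g/2$. If the reference solution is feasible, then every solution within $g/200$ of the optimum has the following properties.*

*(a) At least half of the upper products are loyal.*

*(b) $\log W_N\le16N+\eta g\rho^{-N/2}$.*

*(c) At least half of the lower products are active.*

## 6 Conclusion

The loss from a shared price grid can be bounded independently of the size of the instance, and its worst-case order is governed by the root of $\lambda^2\rho^{\lambda-1}=\min\{\eta,K\}$. The results concern additive loss and orders of growth. In particular, the constant we obtain in Theorem 2 is far too small to guide a numerical choice of $K$.

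We have not treated product-specific price floors. For $\rho>1$, the tight dependence on $m$, $T$ and the number of price constraints also remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Drop the index $t$. The discounts reweight the choice probabilities by $F_i=e^{\eta_id_i}$. Let $\mathbb E_F$ denote expectation after this reweighting. Put $\bar\tau=\mathbb E\tau$, and let $H_i=e^\sigma$ if $\tau_i>\bar\tau$ and $H_i=1$ otherwise.

By hypothesis, $(F_i/H_i-F_j/H_j)(\tau_i-\tau_j)\ge0$ for all options $i,j$. So $F/H$ and $\tau$ have nonnegative covariance under any distribution. Hence

$$
\mathbb E_F\tau\ \ge\ \mathbb E_H\tau=\bar\tau+\frac{(e^\sigma-1)\,\mathbb E(\tau-\bar\tau)_+}{\mathbb EH}\ \ge\ \bar\tau+(1-e^{-\sigma})\,\mathbb E(\tau-\bar\tau)_+ .
$$

Since $\tau_i/\ell\le x_i\le(\tau_i+1)/\ell$, we have $\bar\tau/\ell\ge R-1/\ell$ and $\mathbb E(\tau-\bar\tau)_+/\ell\ge M-1/\ell$. The new revenue is $\mathbb E_F(X-d)\ge(\mathbb E_F\tau-1)/\ell$, and the claim follows. ∎

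### A.2 Proofs of Propositions 1 and 2

In both cases, feasibility follows from Assumption 2.

For Proposition 1, the discount $d_i=x_i-\hat x_i$ lies in $[D_{\tau_i},D_{\tau_i}+1/K)$. So $d_i\le1/\ell$ by (2), and $d_i\ge\rho d_j$ whenever $\tau_i>\tau_j$. Lemma 1 with $\sigma=0$ bounds the loss by $2/\ell\le4/\lambda(\rho,K)$.

For Proposition 2, use the schedule with parameter $\eta$ and set $d_i=D_{\tau_i}$. If $\tau_i>\tau_j$, then $\eta_{ti}d_i\ge\eta_t(d_j+1/\eta)$. So Lemma 1 applies with $\sigma_t=\eta_t/\eta\le1$. Optimality gives $\sum_tw_t(1-e^{-\sigma_t})M_t\le3/\ell$. Now use $1-e^{-\sigma_t}\ge\sigma_t/2$ and (2). ∎

### A.3 Proof of Lemma 2

Let $h=\eta_t/K\le1$, $U_i=\eta_{ti}d_i\in[0,h]$ and $S=\mathbb Ee^U\in[1,e^h]$. Put $\varphi(u)=e^u/S-u$. By (1),

$$
R_t(\mathbf y,\mathbf x-\mathbf d)-R_t+\nabla R_t\cdot\mathbf d=\mathbb E[(X_t-R_t)\varphi(U)]-\mathbb E[d\,\varphi'(U)].
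$$

On $[0,h]$ we have $|\varphi'|\le e^h-1\le2h$, so $|\varphi-\varphi(h/2)|\le h^2$. Since $\mathbb E(X_t-R_t)=0$, the first expectation is at least $-2h^2M_t$. The second is at most $2h/K$. ∎

### A.4 Proof of Lemma 3

Let $\nu=16\rho N/\eta$, which is at most $g/1000$ by (3). Since $-ze^z\le1$ for all real $z$,

$$
P_{k-1}\le(2k-1)g+\nu\le p_{kj}-g+\nu .
$$

This proves the first assertion.

**Most products are loyal.** If $z_{kj}<0$, put $u=-z_{kj}/\rho_k$. Then

$$
q_{kj}|z_{kj}|\le\rho u\min\{1,e^{8k-u}\}\le8k\rho\le\eta\nu .
$$

The shortfall $\phi_{kj}=p_{kj}-R_{kj}+2\nu$ therefore always satisfies

$$
\phi_{kj}\ \ge\ (1-q_{kj})g+q_{kj}(z_{kj})_+/\eta\ \ge\ 0 .
$$

In particular, $\phi_{kj}<g/4$ implies loyalty.

Regard no purchase as level $0$. At the reference solution, a segment drops $s$ levels with probability at most $e^{-8s}$, and then loses at most $3sg$ in nominal value. All discounts are at most $\nu$. So every shortfall is at most $3\nu+3g\sum_{s\ge1}se^{-8s}<g/200$.

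A solution within $g/200$ of the optimum thus has weighted mean shortfall at most $g/100$. By Markov's inequality, at least $92\%$ of the products in each half are loyal. This proves (a).

**The upper half caps $W_N$.** Let $V_k=\log W_k-16N$, which is nondecreasing in $k$. At a loyal upper level, $b_k>W_{k-1}$ and $8k\le16N$ give

$$
V_k\ \ge\ z_k-16N\ >\ \rho V_{k-1}.
$$

If $V_N>0$, the last loyal level has $\eta g>z_k>\rho^{N/2}V_N$. This proves (b).

**Many lower products are active.** By (b) and (3), $\log W_N\le10^5N$. Concavity of the logarithm gives

$$
\frac1{Nr}\sum_{k\le N}\sum_j\log\Bigl(1+\frac{a_{kj}}{W_{k-1}}\Bigr)\le\frac1N\sum_{k\le N}\log\frac{W_k}{W_{k-1}}\le10^5 .
$$

So at most a quarter of the lower products have $a_{kj}>\Lambda W_{k-1}$. At most $8\%$ are not loyal, and (c) follows. ∎

### A.5 Proof of Theorem 1

If $\eta>K$, Proposition 1 gives $\Gamma_K\le4\mathcal E_2$.

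Otherwise, round an optimum down to the grid, with discounts $\mathbf d$. Lemma 2, Proposition 2 and $\lambda\le\eta$ give

$$
\Gamma_K\le\nabla f\cdot\mathbf d+\frac{2\eta}{K^2}\Bigl(1+\sum_tw_t\eta_tM_t\Bigr)\le\nabla f\cdot\mathbf d+26\,\mathcal E_2. \tag{4}
$$

In an uncoupled instance, $d_i>0$ implies $0<x_i<1$, so $\partial_if=0$ and the first term vanishes.

In general, Assumption 2 and optimality give $\partial_if\ge0$ whenever $x_i>0$. Split the sum of (1) over these products according to the sign of $x_i-R_t$. This yields $\sum_{i:x_i>0}\partial_iR_t\le1+\eta_tM_t-\eta_tM_t/\rho$. Therefore

$$
\nabla f\cdot\mathbf d\le\frac1K\Bigl(1+\Bigl(1-\frac1\rho\Bigr)\sum_tw_t\eta_tM_t\Bigr)\le12\,\mathcal E_1. \tag{5}
$$

Together, (4) and (5) prove the theorem. ∎

### A.6 Proof of Theorem 2

Replacing $\eta$ by $\beta$, we may assume $\eta\le K$. Since $\lambda(\sqrt\eta,\eta)\le3$, replacing $\rho$ by $\min\{\rho,\sqrt\eta\}$ changes $\mathcal E_1$ and $\mathcal E_2$ by bounded factors. So we also assume $\rho\le\sqrt\eta$.

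**Part (i) for $\eta<\eta_0$.** Consider a segment with one product of attraction $a(x)=(\eta x^*-1)e^{\eta(x^*-x)}$, where $x^*\in[3/4,1]$. Direct calculation gives $R(x^*)=x^*-1/\eta\ge1/4$ and

$$
R(x^*)-R(x)=\frac{a(x)}{1+a(x)}\cdot\frac{\psi(\eta(x-x^*))}{\eta}. \tag{6}
$$

Take $2(K+1)$ equally weighted segments of this kind, with separate products and equally spaced targets $x^*$ spanning $[3/4,1]$. With $K+1$ prices, at least half of the products are either not offered or $\Omega(1/K)$ from their targets. As $\eta$ is bounded, (6) gives a loss of $\Omega(1/K^2)=\Omega(\mathcal E_2)$.

**Part (i) for $\eta\ge\eta_0$.** Use the instance of Section 5 with no constraints, and with

$$
\rho_k=1\ \ (k\le N),\qquad r=\lceil4(K+1)/N\rceil,\qquad p_{kj}=(2k+j/r_k)g .
$$

Put $\theta=\eta g/r$. Since $4K\le Nr\le7K$, we have $\eta/(42K)\le\theta\le1$.

Take a solution with at most $K+1$ distinct prices. As $g=\Omega(\mathcal E_2)$, we may assume it is within $g/200$ of the optimum. We will improve it by $\Omega(g\theta^2)=\Omega(\mathcal E_2)$.

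*Step 1: pairing.* An active product has $0<z_{kj}<\eta g/3$, so its price lies in $((2k-1)g,(2k+1)g)$. Active products with equal prices therefore belong to the same level. Pair them within each price, leaving at most $K+1\le Nr/4$ unpaired. By Lemma 3(c), this gives at least $Nr/8$ disjoint pairs.

Consider a pair at level $k$ with price $x$ and attractions $a>a'$, and write $W=W_{k-1}$. Then $W<a'<a\le\Lambda W$ and $a\ge e^\theta a'\ge a'+\theta W$. Let $\Delta=\theta W/4$, and reprice the pair so that its attractions become $a-\Delta$ and $a'+\Delta$.

Do this for all pairs at once, and mark new values by tildes. Prices move by at most $1/\eta\le g$, so they stay in $[0,1]$. Every $W_k$ is unchanged.

*Step 2: the effect on $P_k$.* When an attraction $a$ becomes $a+u$, the inequality $\log(1+u/a)\le u/a$ gives

$$
(a+u)(\tilde x-x)\ \ge\ -(u+u^2/a)/\eta. \tag{7}
$$

The linear terms cancel within each pair, and $u^2/a\le\theta^2a$. Hence $\tilde P_k\ge P_k-\theta^2/\eta$ for all $k$. At a total cost of $\theta^2/\eta$, we may therefore evaluate the new revenues with the old $P_k$. Only the paired segments then change.

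*Step 3: the gain within a pair.* Each paired segment changes by $(\tilde q-q)(x-P_{k-1})+\tilde q(\tilde x-x)$. Put $B=a-\Delta+W$ and $B'=a'+\Delta+W$. Then $B-B'\ge\theta W/2$ and $2W\le B'<B\le2\Lambda W$, so

$$
\chi:=\Delta\Bigl(\frac1{B'}-\frac1B\Bigr)\ge\frac{\theta^2}{32\Lambda^2}.
$$

Summing over the two members of the pair,

$$
\sum(\tilde q-q)=W\Delta\Bigl(\frac1{B'(B'-\Delta)}-\frac1{B(B+\Delta)}\Bigr)\ge W\Delta\Bigl(\frac1{B'^2}-\frac1{B^2}\Bigr)\ge\frac\chi\Lambda .
$$

By (7), $\sum\tilde q(\tilde x-x)\ge-(\chi+\theta^2)/\eta$. Also $x-P_{k-1}\ge g/2$ by Lemma 3, and $\eta g\ge4\Lambda$. So the pair gains at least $g\theta^2/(128\Lambda^3)-\theta^2/\eta$.

Each paired segment has weight $1/(2Nr)$. The total gain is therefore at least

$$
\frac{g\theta^2}{2048\Lambda^3}-\frac{2\theta^2}{\eta}.
$$

Since $\eta g\ge\sqrt{\eta_0}$, this is $\Omega(g\theta^2)$.

**Part (ii).** It suffices to attain each of the three terms of $\mathcal E_1+\mathcal E_2$ separately. Part (i) gives $\mathcal E_2$. One product with $\kappa=\eta$ and the constraint $x\le1/(2K)$ loses at least $1/(4K)$.

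The remaining term is $(1-1/\rho)\eta/(\lambda K)$. It is $O(1/K)$ if $\eta<\eta_0$, so let $\eta\ge\eta_0$. If $(1-1/\rho)N<128\Lambda$, then (3) gives successively $\rho<2$, $\rho^{N/2}=O(1)$ and $\eta=O(N^2)$. The term is again $O(1/K)$. We may therefore assume

$$
(1-1/\rho)N\ge128\Lambda. \tag{8}
$$

Use the instance of Section 5 with $r=1$ and $\rho_k=\rho$ at every level. Require all products to be offered, and impose the ceilings $x_k\le p_k-8k/\eta$. Since $g\ge1/K$, we can choose $p_k$ so that each ceiling is the midpoint of a grid cell. The reference solution is feasible, and every feasible solution has $e^{8k}\le b_k\le a_k$.

Take a best grid solution. We may again assume it is within $g/200$ of the optimum. For a loyal upper level $s$ and any $k\le N$,

$$
z_k\le\log W_{s-1}<\log b_s\le z_s<\eta g/3 .
$$

Now raise all lower prices at unit speed for time $1/(2K)$. This path is feasible. The bounds $z_k<\eta g/3$ and Lemma 3(b) persist along it. Let $o_k\le e^{-8k}$ be the no-purchase probability of segment $k$. Since $R_k\le3kg$, we have $\sum_ko_kR_k\le g$.

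For a lower segment, (1) and Lemma 3 give

$$
\dot R_k/\eta\ \ge\ (1-1/\rho)\,q_k(1-q_k)\,g/2-o_kR_k .
$$

At the initially active levels, $b_k/W_{k-1}$ stays in $[1/2,2\Lambda]$, because each $z_k$ moves by at most $1/2$. So $q_k(1-q_k)\ge1/(8\Lambda)$ at $N/2$ or more levels.

For an upper segment, let $Q$ be its probability of choosing from levels $0,\dots,N$. Then (1) gives

$$
\dot R_k/\eta\ \ge\ Q(R_k-P_N)-o_kR_k .
$$

If $R_k<P_N$, the segment considers an upper product priced below $P_N\le(2N+1)g$. That product has $z>\eta g$, and so has attraction at least $e^{\eta g/\rho}$. By (8), $\rho^{N/2}\ge4\rho$. Lemma 3(b) and (3) then give

$$
Q\le\exp\Bigl(16N-\frac{3\eta g}{4\rho}\Bigr)\le e^{-10^4N}\le\frac gN .
$$

So $Q(R_k-P_N)\ge-g/N$ in all cases. Summing over segments and using (8),

$$
\dot f\ \ge\ \frac{\eta g}{2N}\Bigl(\frac{(1-1/\rho)N}{32\Lambda}-2\Bigr)\ \ge\ \frac{(1-1/\rho)\,\eta g}{128\Lambda}.
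$$

Integrating over time $1/(2K)$ and using $g=\Omega(1/\lambda)$ completes the proof. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Theorem 1 supplies the bound with $\sqrt\beta$. Let $n=\min\{m,T\}$, and at an optimum put $H_t=\{i:x_i>R_t\}$. These sets are nested, so there are at most $n$ distinct nonempty ones.

Suppose $\eta\le K$, and let $H$ be one of these sets. Slightly lowering all prices in $H$ is feasible, so (1) and optimality give

$$
\sum_tw_t\eta_t\sum_{i\in H}q_{ti}(x_i-R_t)\le1 .
$$

Each inner sum is nonnegative, since $H$ consists of all options above a price threshold. It equals $M_t$ when $H_t=H$. Also $M_t=0$ when $H_t$ is empty. Hence $\sum_tw_t\eta_tM_t\le n$. By (4) and (5), $\Gamma_K\le2(n+1)\eta/K^2$, plus $1/K$ if the instance is not uncoupled.

Suppose $\eta>K$. Let $k_i$ count the distinct sets $H_t$ that contain $i$, and put $\hat x_i=(\lfloor Kx_i\rfloor-k_i)_+/K$. Then $d_i=x_i-\hat x_i<(k_i+1)/K$. If $i\in H_t$ and $j\notin H_t$, then either $d_i=x_i>x_j\ge d_j$ or $d_i\ge k_i/K>d_j$.

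So some number $F$ separates the factors $e^{\eta_td_i}$ inside $H_t$ from those outside, and

$$
\sum_{i\ge0}q_{ti}e^{\eta_td_i}(x_i-R_t)\ \ge\ F\sum_{i\ge0}q_{ti}(x_i-R_t)=0 .
$$

The new choices thus earn at least $R_t$ at the old prices. Hence $\Gamma_K\le\max_id_i\le(n+1)/K$.

**Lower bound.** The $1/K$ term is attained by the one-product example in A.6. For the other term, assume $\eta\le K$ as before, and now put $n=\min\{m,T,\lfloor\sqrt\eta/3\rfloor\}$.

If $n\le2$, use (6) with $x^*=1-1/(2K)$. This revenue function is unimodal, so the best grid price is adjacent to $x^*$. The loss is $\Omega(\eta/K^2)$, as required.

Let $n\ge3$. Choose an odd multiple $g$ of $1/(2K)$ in $[1/(3n+3),1/(n+1)]$, so that $\eta g\ge2n$. Set $x_j^*=(j+1)g$ for $j\in[n]$. The successive price gaps, starting from zero, are $g_1=2g$ and $g_j=g$ for $j\ge2$. Put $W_t^*=2^t$ for $0\le t<n$ and $W_n^*=2^n\eta g$.

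Segment $t\in[n]$ considers products $1,\dots,t$, with attractions

$$
a_j=y_j(W_j^*-W_{j-1}^*)e^{z_j},\qquad z_j=\eta(x_j^*-x_j).
$$

Let $W_t=1+\sum_{j\le t}a_j$ and $\xi_t=\log(W_t/W_t^*)$. Stars denote values at $(\mathbf 1,\mathbf x^*)$.

Nonnegativity of relative entropy gives $\sum_jq_{tj}z_j\ge\xi_t$. Summation by parts gives $\sum_jq_{tj}x_j^*=x_t^*-\sum_{j=0}^{t-1}g_{j+1}W_j/W_t$. Therefore

$$
R_t^*-R_t\ \ge\ \frac{\xi_t}\eta+\sum_{j=0}^{t-1}g_{j+1}\frac{W_j^*}{W_t^*}\bigl(\xi_j-\xi_t+\psi(\xi_j-\xi_t)\bigr). \tag{9}
$$

We choose the weights to cancel the linear terms. Write $\omega_t=w_t2^t/W_t^*$. In the weighted sum of (9), the coefficient of $\xi_n$ is zero. For $1\le t<n$, the coefficient of $\xi_t$ is

$$
\omega_t(1/\eta-g)+g\sum_{s>t}2^{t-s}\omega_s .
$$

With $\gamma=\eta g/(\eta g-1)$, these all vanish for

$$
\omega_t=\omega_n\,\frac\gamma2\Bigl(\frac{1+\gamma}2\Bigr)^{n-1-t}.
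$$

Since $\gamma^n\le2$, we have $\omega_n/2\le\omega_t\le\omega_n$. Normalizing $\sum_tw_t=1$ gives $1\le(\eta g+n)\omega_n$, so $\omega_t\ge1/(4\eta g)$. Keeping only the terms $j=t-1$ in (9), and writing $v_t=\xi_t-\xi_{t-1}$, we obtain

$$
f^*-f(\mathbf y,\mathbf x)\ \ge\ \frac1{8\eta}\sum_{t=1}^{n-1}\psi(-v_t). \tag{10}
$$

Now let $\mathbf x$ lie on the grid, and let $2\le t\le n-1$. If product $t$ or $t-1$ is not offered, the corresponding $v$ equals $-\log2$. Otherwise

$$
z_t-z_{t-1}=\log\frac{2e^{v_t}-1}{2-e^{-v_{t-1}}}.
$$

The left side has absolute value at least $\eta/(2K)$, because $g$ is an odd multiple of $1/(2K)$. The right side vanishes at the origin and is Lipschitz near it. In both cases, $\max\{|v_t|,|v_{t-1}|\}=\Omega(\eta/K)$.

Since $\psi(u)=\Omega(\min\{u^2,1\})$, inequality (10) gives $\Gamma_K=\Omega(n\eta/K^2)$. ∎
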